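# The Price of an Unknown Density in Non-Gaussian Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian component analysis (NGCA) estimates the $m$-dimensional subspace outside which a distribution on $\mathbb R^d$ is Gaussian, without knowing the density on that subspace. We determine what this ignorance costs a computationally efficient method. In our setting $m$ is fixed, the sample size is polynomial in $d$, and the Gaussian part is standard. The non-Gaussian part is a sub-Gaussian signal of amplitude $B\le d^{1/4-c}$ plus Gaussian noise of a fixed level. Upper bounds are attained in polynomial time. Lower bounds hold for polynomial estimators whose degree is at most a small power of $d$. The two match up to a factor $d^{\varepsilon}$ in the sample size, for any $\varepsilon>0$.

For every known signal law, the best error is given by the least solution of an $m\times m$ matrix equation. If $B^{m+3}\le d$, not knowing the law multiplies the required sample size by at most $B^{(m-1)/2}$, and this factor is necessary in the worst case. With unlimited computing time the factor disappears.

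*Keywords:* dimension reduction, adaptive estimation, structural adaptation, low-degree polynomials, computational lower bounds

*Mathematics Subject Classification:* 62G05, 62H25, 68Q17

## 1 Introduction

High-dimensional data often consist of a low-dimensional structure surrounded by Gaussian noise. NGCA, introduced by Blanchard et al. [1], looks for the subspace that carries this structure. The problem is semiparametric: the subspace is the target, and the density on it is a nuisance.

Diederichs, Juditsky, Spokoiny and Schütte [9] compute vectors close to the subspace from a large family of test functions. They refine the family by structural adaptation [14], in which each estimate guides the choice of the next test functions. They emphasize that their method needs no knowledge of the density. They also report that its success depends on the test functions and on the signal law, and that it breaks down as the dimension grows. This raises two questions. How well could an efficient method do if it knew the density, and hence the best test functions? How much must it lose by not knowing them?

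Later work addresses parts of the first question. Polynomial-time algorithms under moment conditions are given in [13, 21]. If a single hidden direction first differs from the Gaussian in its $k$-th moment, $k\ge2$, the computational threshold is of order $d^{k/2}$. This is supported by algorithms and by lower bounds in several restricted models [6, 7, 8, 10, 17]. For Gaussian multi-index regression with a fixed link, Damian, Lee and Bruna [3] identify the corresponding exponent and attain it without knowing the link. Their constants depend on the link, so a cost of adaptation is not visible in that asymptotic regime.

We answer both questions uniformly over signal laws, which may change with $d$. The assumptions are those of Section 2.1, and our lower bounds concern low-degree estimators. For a known law, a matrix fixed-point equation gives the best error at every sample size. For an unknown law of amplitude $B\le d^{1/(m+3)}$, the worst-case price is a factor $B^{(m-1)/2}$ in the sample size. Adaptation is therefore essentially free for one hidden direction, and for signals with $B=d^{o(1)}$. From two directions on it can cost a power of $d$, and the cost is computational.

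Several ingredients have precedents.

- The fixed-point equation resembles state evolution for multi-index models [22]. Links between such predictions and low-degree estimation are proved in other settings in [18, 23]. The role of the correlation $d^{-1/4}$ is familiar from [4].
- The update is a sample-split relative of the Hermite kernel statistic of [3]. Learning test functions for NGCA from the score was proposed in [19].
- Paying the square root of a number of cells is classical in nonparametric testing [15].
- The lower bounds use the cumulant inequality of Schramm and Wein [20]. For its use with conditioning in latent variable models, see [11].

Section 2 gives the model and the results, Section 3 the procedure, and Section 4 two examples. The proofs are in the appendix.

## 2 Non-Gaussian Component Analysis

### 2.1 The setup

We observe independent copies of
$$X=VZ+(I-\Pi^*)G_d,\qquad \Pi^*=VV^\top .$$
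Here $V\in\mathbb R^{d\times m}$ is unknown and has orthonormal columns, $Z$ has law $A$, and $G_d$ is an independent standard normal vector. The target space is $\mathcal I=\operatorname{range}V$. The loss is the squared Frobenius norm $\|\hat\Pi-\Pi^*\|^2$.

Fix $m\ge1$, $\sigma\in(0,1)$, $c_0\in(0,1/20]$ and $\kappa\ge1$. Let $\mathcal A_m(B)$ be the class of laws of
$$Z=S+\sigma G_m,\qquad \mathbb E\exp(|S|^2/B^2)\le2,$$
where $G_m$ is standard normal and independent of $S$. Throughout,
$$A\in\mathcal A_m(B),\qquad 1\le B\le d^{1/4-c_0},\qquad 1\le N\le d^\kappa. \tag{1}$$
The coordinates of $S$ may be dependent, and we impose no moment gap. All limits are taken as $d\to\infty$, uniformly under (1). Running time counts arithmetic operations.

Let $q$ be the density of $A$ with respect to the standard normal law. Then $X$ has density $\phi_{0,I}(x)q(V^\top x)$. Integration by parts gives the identity underlying [1, 9]:
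$$\mathbb E[X\psi(X)-\nabla\psi(X)]=V\,\mathbb E[\psi(X)\nabla\log q(Z)]\in\mathcal I. \tag{2}$$

We say that an estimator has *degree $D$* if its entries are polynomials of degree at most $D$ in the observations. We allow the coefficients to be arbitrary measurable functions of the first $m$ coordinates of all observations. Lower bounds for polynomial estimators are standard evidence of computational hardness [20]. They are not proofs against all polynomial-time algorithms. In particular, lattice methods can beat them when there is no noise [5].

### 2.2 Estimation of the target subspace

**The information in a pilot subspace.** Let $P$ project onto a pilot estimate of $\mathcal I$. We describe its quality by
$$R=V^\top PV,\qquad T=R(I-R)^{-1}.$$
If $P$ has rank $m$, then $\|P-\Pi^*\|^2=2\operatorname{Tr}(I+T)^{-1}$. In suitable coordinates, a projected observation has the law of
$$Y=R^{1/2}Z+(I-R)^{1/2}G,$$
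where $G$ is an independent standard normal vector. Define
$$\mathcal F(T)=\mathbb E\Big[\mathbb E[\nabla\log q(Z)\mid Y]\;\mathbb E[\nabla\log q(Z)\mid Y]^\top\Big].$$
This matrix describes the vectors (2) that test functions of the projected data can produce. Indeed, by the Cauchy–Schwarz inequality,
$$\mathcal F(T)\succeq\frac{\beta\beta^\top}{\mathbb E\psi(Y)^2},\qquad \beta=\mathbb E[\psi(Y)\nabla\log q(Z)]. \tag{3}$$

Observing $Y$ is equivalent to observing $T^{1/2}Z+G$. Jensen's inequality therefore shows that $\mathcal F$ is increasing in the semidefinite order. It is continuous for $T\succ0$, and its trace is at most $CB^2$. Consequently the iteration of
$$T=d^{-1/2}I+\frac Nd\,\mathcal F(T), \tag{4}$$
started at $0$, increases to a least solution $T_*$. If the right-hand side of (4) is $\preceq T$ for some $T$, then $T_*\preceq T$. We set
$$\mathcal R_A(N)=\operatorname{Tr}(I+T_*)^{-1}.$$

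**Known density.** Here knowing $A$ means being able to simulate from it.

**Theorem 1.** *Assume (1) and fix $\varepsilon\in(0,1/2)$.*

1. *There is a polynomial-time estimator which knows $A$, uses $O(Nd^{\varepsilon})$ observations, and for every $V$ satisfies*
$$\|\hat\Pi-\Pi^*\|^2\le24\,\mathcal R_A(N)\quad\text{with probability }1-o(1). \tag{5}$$
2. *There is $c>0$ such that every estimator of degree $d^c$ based on at most $Nd^{-\varepsilon}$ observations satisfies*
$$\sup_V\mathbb E\|\hat\Pi-\Pi^*\|^2\ge(1-o(1))\,\mathcal R_A(N).$$
*The estimator may depend on $A$ arbitrarily.*

**Unknown density.** Theorem 1 provides a benchmark for each law. The next two results determine the price of reaching it adaptively.

**Theorem 2.** *Assume (1) and $B^{m+3}\le d$, and fix $\varepsilon\in(0,1/2)$. The following estimators know $B$ and the fixed constants, but not $A$.*

1. *One polynomial-time estimator attains (5) for all $A\in\mathcal A_m(B)$ and all $V$, using $O(NB^{(m-1)/2}d^{\varepsilon})$ observations.*
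2. *With no restriction on time, $O(Nd^{\varepsilon})$ observations suffice.*

**Theorem 3.** *Let $m\ge2$ and $\log^2d\le B\le d^{1/(m+3)}$. There is a finite family $\mathcal H\subset\mathcal A_m(B)$ with the following properties.*

1. *$\mathcal R_A(N)\le Cd/N$ for all $A\in\mathcal H$ and all $N$.*
2. *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that every estimator of degree $d^c$ based on at most $d^{1-\varepsilon}B^{(m-1)/2}$ observations satisfies*
$$\max_{A\in\mathcal H}\sup_V\mathbb E\|\hat\Pi-\Pi^*\|^2\ge1-o(1).$$

On $\mathcal H$, about $d$ observations suffice if either the density or unlimited time is available. A low-degree estimator that does not know the density needs about $dB^{(m-1)/2}$, and Theorem 2 attains this sample size.

## 3 Algorithms

The procedure maintains a list of orthonormal frames $U=(u_1,\dots,u_m)$, starting from one uniformly random frame. It runs for a bounded number of rounds. Each round uses three fresh batches of size $n$, shared by all frames. We take $n=\lceil Nd^\varepsilon\rceil$ if $A$ is known, and $n=\lceil NB^{(m-1)/2}d^\varepsilon\rceil$ otherwise.

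Write $\mathbb E_n$ for a batch average, $H_\alpha$ for the Hermite polynomials, and $\bar H_\alpha=H_\alpha/\sqrt{\alpha!}$. Put $\Lambda=B\log d$.

### 3.1 Test functions

Choose a set $\mathcal J\subseteq\{1,\dots,m\}$ and an index $a\le m$. Let $y=(u_j^\top x)_{j\in\mathcal J}$, and let $x^\perp$ be the component of $x$ orthogonal to these $u_j$.

Let $\chi_\xi$ be the tensor cubic B-splines with centers $\xi\in h\mathbb Z^{\mathcal J}$, $|\xi|\le2\Lambda$. The mesh is $h=(\log d)^{-C}$ for a large constant $C$. These functions sum to one on $|y|\le\Lambda$. If $\mathcal J$ is empty, there is just the constant function. From the first batch compute
$$\phi_\xi=\chi_\xi\big/(\mathbb E_n\chi_\xi+p_0)^{1/2},\qquad p_0=n^{-1}\log^2d .$$

If $A$ is unknown, the *dictionary* $\phi$ is one of the following vectors of functions.

- **(D1)** For $a\notin\mathcal J$: all the $\phi_\xi$.
- **(D2)** For $a\in\mathcal J$: the $\phi_\xi$ with $|\xi_a|\le3\log d$.
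- **(D3)** For $a\in\mathcal J$: the single function $y_a\,\omega(y_a/\log d)$. Here $\omega$ is a $C^2$ spline with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$.

Each dictionary has at most $B^{m-1}(\log d)^C$ elements.

If $A$ is known, we use instead:

- **(D4)** Choose a multi-index $\alpha$ of bounded order and a matrix $Q\in\mathbb R^{(|\mathcal J|+m)\times2m}$. Simulate $d^C$ copies of $(Y,\zeta)=Q(Z,G)$, with $C$ large. Build the $\phi_\xi$ from this simulated sample, and estimate $\theta_\xi=\mathbb E[\phi_\xi(Y)H_\alpha(\zeta)]$ from another one. Use the single function $\sum_\xi\theta_\xi\phi_\xi$.

### 3.2 Estimation of a new vector

Choose $k$ below a fixed bound. Let $\Phi(x)$ be the tensor product of $\phi(y)$ with the vector of all normalized Hermite polynomials of degree $k-1$ in $x^\perp$. Write $\delta_u\Phi=(u^\top x)\Phi-\partial_u\Phi$. Compute $\hat\theta$ from the second batch and $w$ from the third:
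$$\hat\theta=\mathbb E_n\,\delta_{u_a}\Phi,\qquad \psi=\langle\hat\theta,\Phi\rangle,\qquad w=\mathbb E_n[X^\perp\psi-\nabla^\perp\psi]. \tag{6}$$
If $\Phi$ is scalar, take $\psi=\Phi$. Identity (2) is used twice here, first to learn a test function and then to evaluate it.

### 3.3 Structural adaptation

For a matrix $\Theta\in\mathbb R^{(m+1)\times m}$, orthonormalize $[U,w]\Theta$ and add it to the list, provided it has full rank. Do this for all the discrete choices above, and for all $\Theta$ and $Q$ on a grid of polynomial range and inverse-polynomial mesh. The number of parameters is bounded, so the list has polynomial size.

### 3.4 Computing the estimator

Build two lists from independent data. Find the pair of projectors $P,P'$, one from each list, that minimizes $\|P-P'\|$. Return $\hat\Pi=P$.

## 4 Examples

### 4.1 One hidden direction

Let $m=1$, and let a fixed law in our class first differ from the Gaussian in its $k$-th moment, $k\ge2$. Then $\mathcal F(t)\asymp t^{k-1}$ on $(0,1]$. The lower bound follows from (3) with $\psi=H_{k-1}$, and the upper bound from (11) below. Equation (4) gives the familiar threshold $d^{k/2}$.

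Now shift the law by $b$, where $d^{-(k-1)/4}\le b\le1$. This adds exactly $b^2$ to $\mathcal F$. The sample size at which $T_*$ reaches one becomes of order $d\,b^{-2(k-2)/(k-1)}$. For $k\ge3$ and $b$ well inside this range, neither the mean nor the $k$-th moment suffices alone. The mean supplies a weak pilot, which the higher moment then amplifies.

### 4.2 Clusters with unequal variances

This is the family $\mathcal H$ of Theorem 3. Take a centered cubic grid in $\mathbb R^{m-1}$ with spacing $\log d$, contained in the ball of radius $B/2$, and having $M\asymp(B/\log d)^{m-1}$ points. Give each point $\xi$ a sign $s_\xi$.

Let $(S_1,\dots,S_{m-1})$ be uniform on the grid. Given that it equals $\xi$, let $S_m$ be centered normal with variance $(1-\sigma^2)(1+s_\xi)$. Thus
$$Z_m\mid\xi\ \sim\ \mathcal N\big(0,\,1+(1-\sigma^2)s_\xi\big).$$
The family consists of all $2^M$ choices of signs.

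The first $m-1$ directions are easy to find, and they identify the clusters. If the signs are known, a signed sum of the cluster covariances reveals the last direction. Otherwise the signs and the direction must be found together.

## 5 Conclusion

Under (1), structural adaptation with the vectors (2) is optimal against low-degree estimators for every known signal law, up to a factor $d^\varepsilon$ in the sample size. When $B^{m+3}\le d$, learning the test functions from the data costs a further factor $B^{(m-1)/2}$ in the worst case.

The exponent of the running time depends on $m$, $\kappa$, $c_0$ and $\varepsilon$, and we do not claim that the procedure is practical. An unknown Gaussian covariance, growing $m$, and larger amplitudes are not covered.

## Appendix A. Auxiliary results

Constants $c,C$ depend only on the fixed parameters. The sign $\lesssim$ hides powers of $\log d$. A quantity is *negligible* if it is $O(d^{-K})$ for a constant $K$ that we may take as large as needed. Put $\tau=d^{-1/2}$.

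For diagonal $R$ and $T$ with entries $r_a$ and $t_a$, let
$$Y=R^{1/2}Z+(I-R)^{1/2}G,\qquad \zeta=(I-R)^{1/2}Z-R^{1/2}G,\qquad f_\alpha(Y)=\mathbb E[H_\alpha(\zeta)\mid Y].$$
Write $f_a=f_{e_a}$. The pair $(Y,\zeta)$ has density $q(R^{1/2}y+(I-R)^{1/2}\zeta)$ relative to the standard normal law. Integration by parts gives
$$\mathbb Ef_a^2=(1-r_a)\mathcal F(T)_{aa},\qquad \sqrt{t_a}\,f_a(y)=y_a+\partial_a\log p(y), \tag{7}$$
where $p$ is the Lebesgue density of $Y$. Coordinates of $Y$ with $r_a=0$ are independent noise and can be dropped.

Like $(Z,G)$, the pair $(Y,\zeta)$ contains an independent $\mathcal N(0,\sigma^2I)$ summand. Also $|Y|,|\zeta|\le\Lambda$ outside an event of probability $e^{-c\log^2d}$. This event contributes negligibly to the moments of bounded order used below.

**Lemma 1.** *Let $Y=Y'+\sigma\Gamma$ have dimension at most $m$ and density $p$. Suppose that $\Gamma$ is standard normal and independent of $(Y',F)$, and that $\mathbb E|F|\le d^K$. Put $f(y)=\mathbb E[F\mid Y=y]$ and $\mathcal G=\{p\ge d^{-K}\}$.*

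*For $y\in\mathcal G$ we have $|\nabla\log p(y)|\le C\sqrt{\log d}$, and $p(y')/p(y)\in[1/2,2]$ whenever $|y'-y|_\infty\le1/\log d$. Moreover, for every multi-index $\beta$,*
$$\mathbb E\Big[1_{\mathcal G}(Y)\sup_{|y-Y|\le\log^{-3}d}|\partial^\beta f(y)|^2\Big]\le(\beta!)^2(\log d)^{C(|\beta|+1)}\big(\mathbb Ef^2+d^{-K}\big).$$

*Proof.* For $y\in\mathcal G$ we have $\mathbb E[e^{|\Gamma|^2/2}\mid Y=y]=C/p(y)\le Cd^K$. So $\Gamma$ is conditionally sub-Gaussian with norm $O(\sqrt{\log d})$. For complex $z$,
$$\frac{p(y+z)}{p(y)}=\mathbb E\Big[\exp\Big(-\frac{z^\top\Gamma}{\sigma}-\frac{z^\top z}{2\sigma^2}\Big)\,\Big|\,Y=y\Big].$$
This gives the gradient bound. It also shows that the ratio is $1+o(1)$ on the polydisc of radius $\varrho=1/\log d$. Hence $f$, a ratio of Gaussian convolutions, is holomorphic there and bounded by $Cd^{2K}$.

The Taylor polynomial of $f$ of degree $J=C\log d$ approximates it within $d^{-K}$ on the polydisc of radius $\varrho/2$. Expand this polynomial in Legendre polynomials on the real cube $Q_y$ with center $y$ and side $\varrho$. The Legendre polynomials of degree at most $J$ are bounded by $e$ on the complex disc $|z|\le1/J$. Therefore, on the polydisc of radius $\varrho/(2J)$,
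$$|f|^2\le CJ^{2m}\Big(\frac1{|Q_y|}\int_{Q_y}f^2+d^{-K}\Big).$$
Apply Cauchy's inequalities and integrate against $p(y)$ over $\mathcal G$. Since $p(y)\le2p(y')$ for $y'\in Q_y$, Fubini's theorem gives the claim. ∎

In our applications $\mathbb P(Y\notin\mathcal G)\le Cd^{-K}\Lambda^m+e^{-c\log^2d}$, which is negligible.

For the lower bounds, let $W$ have $d-m$ rows and at most $m$ columns $w_a$. The columns have fixed disjoint supports of size $d_0=\lfloor(d-m)/m\rfloor$. Their nonzero entries are independent and uniform on $\pm d_0^{-1/2}$.

**Lemma 2.** *Let $\mathbf X=\boldsymbol\zeta W^\top+\mathbf G(I-WW^\top)$, where $\boldsymbol\zeta$, $W$ and the standard normal matrix $\mathbf G$ are independent. Suppose that $\boldsymbol\zeta$ contains an independent $\mathcal N(0,\sigma^2I)$ summand and has a finite moment generating function near zero. Its rows may be dependent. Put*
$$\mathcal K(\lambda)=\log\mathbb Ee^{\langle\lambda,\boldsymbol\zeta\rangle}-\tfrac12\|\lambda\|^2,\qquad \mu(a_1,\dots,a_k)=\sum_{i_1,\dots,i_k}\big(\partial_{i_1a_1}\cdots\partial_{i_ka_k}\mathcal K(0)\big)^2 .$$
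*Suppose that $\ell\ge1$, $\delta>0$ and $\varrho_a\in[(\delta d)^{-1/2},1]$ satisfy, for all $k\le D$ and all $a_1,\dots,a_k$,*
$$\mu(a_1,\dots,a_k)\le\ell^k\,\delta d\varrho_{a_1}^2\prod_{j\le k}\varrho_{a_j}^{-1}. \tag{8}$$
*If $D^{18}\ell\sqrt\delta\to0$, then every polynomial in $\mathbf X$ of degree at most $D$ has mean squared error at least $1-o(1)$ for estimating $w_a$. The same holds for $w_aw_a^\top$.*

*Proof.* Let $F$ be either target, so that $\|F\|=1$. Let $\kappa^{(k)}$ be the tensor of joint cumulants of an entry of $F$ with $k$ entries of $\mathbf X$. The matrix $\mathbf X$ is a signal plus independent $\mathcal N(0,\sigma^2I)$ noise. For such a model, [20, Theorem 2.2] bounds the error from below by
$$\mathbb E\|F\|^2-\sum_{k=0}^D\frac{\|\kappa^{(k)}\|^2}{\sigma^{2k}k!}.$$
The term $k=0$ is at most $1/d_0$.

The generating function of these cumulants is $\mathbb E[Fe^{\mathcal K(\lambda W)}]/\mathbb Ee^{\mathcal K(\lambda W)}$. They are therefore the cumulants of $F$ with $\Xi W^\top$, where $\Xi$ is a formal independent variable with cumulant generating function $\mathcal K$.

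We use the Leonov–Shiryaev formula [16]: a joint cumulant of products is the sum, over partitions of the factors that connect all the products, of the products of the block cumulants. This identity is algebraic, so it applies to $\Xi$. It expresses $\kappa^{(k)}$ as a sum over the following data:

- colors $a_1,\dots,a_k$ for the $k$ positions;
- a partition of the $k$ positions into $\Xi$-blocks;
- a partition of these positions, together with the one or two factors of $F$, into monochromatic $W$-blocks of size at least two.

Form a graph whose vertices are the blocks and a root representing $F$. Each position joins its two blocks, and each factor of $F$ joins the root to its block. This graph must be connected.

Each term is a tensor product, so its squared norm is a product over blocks. A $\Xi$-block contributes $\mu$. A $W$-block of size $b$ contributes at most $b^{2b}d_0^{1-b}$.

Choose a spanning tree from the root. For each $\Xi$-block, apply (8) with $a_1$ the color of its parent edge. Assign the factor $\delta d\varrho_{a_1}^2$ to the parent $W$-block, and each factor $\varrho_{a_j}^{-1}$ to the $W$-block of position $j$. A $W$-block of size $b$ and color $a$ has at most $b-1$ children. Since $\delta d\varrho_a^2\ge1$ and $\varrho_a\le1$, its total is at most
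$$b^{2b}d_0^{1-b}\varrho_a^{-b}(\delta d\varrho_a^2)^{b-1}\le b^{2b}(2m\delta)^{b-1}\varrho_a^{b-2}\le b^{2b}(2m\delta)^{b/2}.$$
There are at most $m^k(k+2)^{2(k+2)}$ terms. The triangle inequality gives $\|\kappa^{(k)}\|^2\le(CD^{18}\ell\sqrt\delta)^k$ for $1\le k\le D$, and the sum tends to zero. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1, part 1, and Theorem 2

We exhibit a successful sequence of choices, which may depend on $V$. We then show that the list contains an approximation of it. Put $L=d^{\varepsilon/2}$.

**Step 1: geometry.** Consider a pilot with $T\succeq d^{-2}I$. Take principal vectors, rotating the coordinates of $Z$ accordingly:
$$u_a=\sqrt{r_a}\,v_a+\sqrt{1-r_a}\,g_a,\qquad \tilde v_a=\sqrt{1-r_a}\,v_a-\sqrt{r_a}\,g_a .$$
The $g_a$ are orthonormal and orthogonal to $\mathcal I$.

Adding a vector $w$ to the pilot increases $R$ by a matrix of rank one. The determinant lemma, applied to $R$ and to $I-R$, gives
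$$\frac{\det T'}{\det T}=1+\frac{\sum_a(\tilde v_a^\top w)^2/r_a}{\operatorname{dist}(w,\ \mathcal I+\operatorname{span}U)^2}. \tag{9}$$
The projection of $\mathcal I$ onto $\operatorname{span}(U,w)$ is an $m$-dimensional pilot with this same $T'$.

Let $\bar t_a=\max(t_a,2\tau)$, with corresponding $\bar T$ and $\bar r_a$. Steps 2–4 prove the following claim:

> Unless $T_*\preceq\bar T$, some choice in (6) gives $\det T'\ge d^{\varepsilon/4}\det T$ with probability $1-o(1)$.

**Step 2: a large conditional moment.** Suppose that $(N/d)\mathcal F(\bar T)_{aa}\le\bar t_a/(2m)$ for all $a$. Then $(N/d)\mathcal F(\bar T)\preceq\bar T/2$. Since also $\tau I\preceq\bar T/2$, we get $T_*\preceq\bar T$. We may therefore assume that, for some $a$,
$$N(1-\bar r_a)\mathcal F(\bar T)_{aa}\ge d\bar r_a/(2m). \tag{10}$$

Take $\mathcal J=\{j:t_j>2\tau\}$ and $Y=(u_j^\top X)_{j\in\mathcal J}$. Put $\zeta_j=\tilde v_j^\top X$ for $j\in\mathcal J$, and $\zeta_j=Z_j$ otherwise. This is the pair of Appendix A with $r_j$ set to zero outside $\mathcal J$. In suitable coordinates $X^\perp=(\zeta,g)$, where $g$ is standard normal and independent of $(Y,\zeta)$.

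The observation belonging to $\bar T$ is $(Y,\tilde Y)$, where
$$\tilde Y_j=\sqrt\rho\,Z_j+\sqrt{1-\rho}\,G'_j\quad(j\notin\mathcal J),\qquad \rho=\frac{2\tau}{1+2\tau}.$$
Let $\bar\zeta$ be its companion variable from Appendix A, and let $\eta=\mathbb E[\bar\zeta_a\mid Y,\tilde Y]$. By (7), the left side of (10) is $N\mathbb E\eta^2$.

For $\beta$ supported outside $\mathcal J$, the generating function of the Hermite polynomials gives
$$\mathbb E[\bar\zeta_aH_\beta(\tilde Y)\mid Y]=c_a\rho^{|\beta|/2}f_{\beta+e_a}(Y),\qquad c_a\in\{1,\sqrt{1-\rho}\}.$$
Let $\lambda$ be the conditional density of $\tilde Y$ given $Y$, relative to the standard normal law. The last display lists the Hermite coefficients of $\eta\lambda$, which is square integrable because $\rho B^2\to0$.

Since $\sqrt\rho\,\Lambda\log d\to0$, we have $\lambda\ge1/2$ whenever $|\tilde Y|\le\log d$ and $\mathbb P(|\zeta|\le\Lambda\mid Y)\ge0.9$. The complementary event is negligible. Using $\lambda\le2\lambda^2$ and Parseval's identity,
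$$\mathbb E\eta^2\le2\sum_\beta\frac{\rho^{|\beta|}}{\beta!}\,\mathbb Ef_{\beta+e_a}^2+\text{a negligible term}. \tag{11}$$

Sub-Gaussianity gives $\mathbb EH_\alpha(\zeta)^2\le(CB^2)^{|\alpha|}\alpha!$. As $\rho B^2\le2d^{-2c_0}$, the terms beyond a bounded order are negligible. Comparing with (10), we find a multi-index $\alpha$ of bounded order $k$ such that $f=f_\alpha$ falls into one of two cases.

- **Case I.** $\alpha=e_a$ with $a\in\mathcal J$, and $N\mathbb Ef^2\ge cdr_a$.
- **Case II.** $\alpha$ involves an index outside $\mathcal J$, and $N\mathbb Ef^2\ge cd\tau^{2-k}=cd^{k/2}$. We rename that index $a$.

In both cases $N\mathbb Ef^2\ge cd^{k/2}$.

**Step 3: the dictionary.** We claim that, with probability $1-o(1)$, one of the dictionaries, of size $M$, satisfies
$$\mathbb E\langle\theta,\phi\rangle^2\le C|\theta|^2\ \text{ for all }\theta,\qquad |\mathbb Ef\phi|^2\ge c\,\mathbb Ef^2,\qquad n\ge NL\sqrt M. \tag{12}$$
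A single function may be rescaled, since this only rescales $w$. The last inequality follows from the choice of $n$.

Let $p_\xi=\mathbb E\chi_\xi$. By Bernstein's inequality, $\mathbb E_n\chi_\xi+p_0\asymp p_\xi+p_0$ for all $\xi$, with probability $1-o(1)$. Jensen's inequality then gives the first bound in (12) for the $\phi_\xi$.

If $p_\xi\ge p_0$, Lemma 1 shows that the support of $\chi_\xi$ lies in $\mathcal G$. With $\bar f_\xi=\mathbb Ef\chi_\xi/p_\xi$, we have
$$(\mathbb Ef\phi_\xi)^2\ge cp_\xi\bar f_\xi^2=c\big[\mathbb E\chi_\xi f^2-\mathbb E\chi_\xi(f-\bar f_\xi)^2\big].$$
By Lemma 1, the subtracted terms sum to at most $h^2(\log d)^C\mathbb Ef^2$. This is $o(\mathbb Ef^2)$ by the choice of $h$.

If $p_\xi<p_0$, then $\mathbb E\chi_\xi f^2\le C\Lambda^{2k}p_0$. For (D1) and (D2), the total of these terms divided by $\mathbb Ef^2$ is
$$\lesssim\frac{B^{2k}B^{m-1}N}{n\,d^{k/2}}\le d^{-\varepsilon}\Big(\frac{B^{m+3}}d\Big)^{1/2}\Big(\frac{B^4}d\Big)^{(k-1)/2}\le d^{-\varepsilon}.$$
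For (D4) the total is negligible, because $p_0$ comes from the large simulated sample. Thus the set of splines in use satisfies
$$\sum_\xi(\mathbb Ef\phi_\xi)^2\ge c\sum_\xi\mathbb E\chi_\xi f^2-o(\mathbb Ef^2).$$

This proves (12) for (D4), after division by $|\theta|$, and for (D1) in Case II. It proves (12) for (D2) in Case I if at least half of $\mathbb Ef^2$ comes from $|Y_a|\le2\log d$. The splines have bounded overlap and satisfy $|\nabla\chi_\xi|^2\le Ch^{-2}\chi_\xi$, so (D2) also satisfies
$$\mathbb E\langle\theta,\delta_{u_a}\phi\rangle^2\lesssim|\theta|^2. \tag{13}$$

In the remaining part of Case I, use (D3). By (7) and Lemma 1, $\sqrt{t_a}f=(1+o(1))y_a$ on $\mathcal G\cap\{|y_a|\ge\log d\}$. Hence
$$\frac{(\mathbb Ef\phi)^2}{\mathbb E\phi^2}\ge\frac c{t_a}\,\mathbb E\big[Y_a^2\,\omega(Y_a/\log d)\big]\ge c\,\mathbb Ef^2 .$$

**Step 4: the new vector.** Condition on the dictionary. Let $w_\perp$ be the component of $w$ in the coordinates $g$. Put $b=\tilde v_a^\top w$ in Case I and $b=v_a^\top w$ in Case II. We show that, with probability $1-o(1)$,
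$$r_a|w_\perp|^2\lesssim b^2/L. \tag{14}$$
In Case II we have $|\tilde v_a^\top w|\ge\sqrt{1-r_a}\,|b|-\sqrt{r_a}\,|w_\perp|$. So in both cases (9) and (14) prove the claim of Step 1.

Given $\hat\theta$, each variable $g_j\psi-\partial_{g_j}\psi$ has mean zero and second moment at most $k\,\mathbb E\psi^2$. Therefore
$$\mathbb E|w_\perp|^2\le Cd\,\mathbb E\psi^2/n. \tag{15}$$

*Case I.* Put $\gamma=\mathbb E\zeta_a\phi$ and $s=n|\gamma|^2$. By (12), $s\ge cL\sqrt M\,dr_a$. Recall that $t_a\ge r_a\ge\tau$ and $\Lambda^2\le\sqrt d$.

For a single function, $b$ has squared mean $s/n$ and variance at most $C\Lambda^2/n$. Also $\mathbb E|w_\perp|^2\le Cd/n$. This gives (14).

For (D2), $b=\langle\hat\theta,\hat\gamma\rangle$ with independent factors. By (7) and (13), $\hat\theta$ has mean $\sqrt{t_a}\gamma$ and covariance $\lesssim I/n$. The vector $\hat\gamma$ has mean $\gamma$ and covariance at most $C\Lambda^2I/n$. Hence $\mathbb Eb=\sqrt{t_a}\,s/n$, and
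$$\frac{\operatorname{Var}b}{(\mathbb Eb)^2}\lesssim\frac{\Lambda^2}s+\frac1{t_as}+\frac{M\Lambda^2}{t_as^2}\lesssim\frac1L,\qquad \frac{r_a\mathbb E|w_\perp|^2}{(\mathbb Eb)^2}\lesssim\frac{dr_a}s+\frac{dM}{s^2}\lesssim\frac1L .$$
The Chebyshev and Markov inequalities give (14).

*Case II.* The components of $\Phi$ are $\phi_\xi(Y)\bar H_\beta(\zeta)\bar H_\nu(g)$ with $|\beta|+|\nu|=k-1$. Put $\gamma=\mathbb E\delta_{v_a}\Phi$ and $s=n|\gamma|^2$. The vector $\gamma$ is supported on $\nu=0$, and it contains a constant multiple of $\mathbb Ef\phi$. So $s\ge cL\sqrt M\,d^{k/2}$.

By (2), $\mathbb E\hat\theta=\sqrt{r_a}\gamma$. Since $r_a\Lambda^2\le1$, the component $\hat\theta_{\xi\beta\nu}$ has variance at most $C\Lambda^{2|\beta|}/n$. Orthogonality in $\nu$ and (12) give
$$\mathbb E\psi^2\le C\sum_{\xi,\beta,\nu}\Lambda^{2|\beta|}\,\mathbb E\hat\theta_{\xi\beta\nu}^2\le\frac Cn\Big(\Lambda^{2k-2}r_as+M\sum_{j<k}\Lambda^{4j}d^{k-1-j}\Big).$$
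Using $\Lambda^4\le d$, $r_a\le2\tau$ and (15),
$$\mathbb E|w_\perp|^2\le\frac C{n^2}\big(d^{k/2}s+Md^k\big)\le\frac{Cs^2}{Ln^2}.$$

Now condition on all pairs $(Y_i,\zeta_i)$ in the two batches. The conditional mean of $b$ is $\sqrt{r_a}\langle\hat\gamma,\hat\gamma'\rangle$, where $\hat\gamma$ and $\hat\gamma'$ are the batch averages of the components of $\delta_{v_a}\Phi$ with $\nu=0$. These vectors are independent, have dimension $O(M)$ and mean $\gamma$, and have covariance at most $C\Lambda^{2k}I/n$. Their inner product has mean $s/n$ and variance at most
$$C(\Lambda^{2k}s+M\Lambda^{4k})/n^2=o(s^2/n^2).$$

Conditionally, $b$ is a polynomial of degree at most $2k$ in Gaussian variables. For such a polynomial, the Carbery–Wright inequality [2] states that $\mathbb P(|b|\le x\|b\|_{L^2})\le C_kx^{1/(2k)}$. The $L^2$ norm is at least the absolute value of the mean. Hence $|b|\ge\sqrt{r_a}\,s/(n\log d)$ with probability $1-o(1)$, and (14) follows.

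**Step 5: iteration.** The random initial frame has $T\succeq d^{-2}I$ with probability $1-o(1)$. One preliminary choice of $\Theta$ rotates it to principal vectors. Afterwards, make the choices of Steps 2–4 in each round, and choose $\Theta$ to produce the principal vectors of the new pilot.

Stop when $T_*\preceq\bar T$, or when an eigenvalue of $T$ exceeds $d^{2\kappa+7}$. The determinant grows by a factor $d^{\varepsilon/4}$ per round, so this happens within a bounded number of rounds, with probability $1-o(1)$.

Along this path the data are polynomially bounded. So are the matrices $\Theta$, because Step 4 gives $|\tilde v_a^\top w|\ge d^{-C}$. For fixed data and simulation draws, each operation is Lipschitz in $(U,Q,\Theta)$ near the path, with a polynomial constant. With a fine enough polynomial grid, every frame on the path is therefore within a negligible distance of a listed frame.

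We now exclude the second stopping condition. Let $\vartheta=d^{-\kappa-3}$ and $V'=V\cos\vartheta+W'\sin\vartheta$, where $W'$ is a uniform frame in $\mathcal I^\perp$. Given $S$, an observation is Gaussian with covariance at least $\sigma^2I$. So the Kullback–Leibler divergence between the samples under $V$ and $V'$ is $O(nB^2\vartheta^2)=o(1)$.

For a fixed frame $U$, with probability $1-e^{-cd}$ every unit vector in the range of $W'$ is at distance at least $1/2$ from $\mathcal I+\operatorname{span}U$. Then every unit vector in the range of $V'$ is at distance at least $\vartheta/3$ from $\operatorname{span}U$. By a union bound, this holds for the whole list with probability $1-o(1)$, also when the data come from $V'$. The procedure is rotation equivariant in law, so this probability does not depend on the true frame. Thus $T\preceq C\vartheta^{-2}I$ along the path, which excludes the second condition.

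The path therefore ends with $T_*\preceq\bar T$. Its final error is
$$2\operatorname{Tr}(I+T)^{-1}\le2(1+2\tau)\mathcal R_A(N).$$
Since $\mathcal R_A(N)\ge d^{-C}$, some listed projector has error at most $3\mathcal R_A(N)$.

**Step 6: selection.** Take frames $U,U'$ from the two lists. The ranges of $(I-\Pi^*)U$ and $(I-\Pi^*)U'$ are independent and rotation invariant in $\mathcal I^\perp$. With probability $1-e^{-cd}$, all angles between them are at least $\pi/4$. In that case
$$\|P-P'\|^2=2\|(I-P')U\|^2\ge\|(I-\Pi^*)U\|^2=\tfrac12\|P-\Pi^*\|^2 .$$
This holds for all pairs at once, with probability $1-o(1)$, whenever the lists have size $e^{o(d)}$. By Step 5, the closest pair has $\|P-P'\|^2\le12\mathcal R_A(N)$. This proves (5) for Theorem 1 and for part 1 of Theorem 2.

For part 2 of Theorem 2 we use moment matching as in [12]. Restrict $S$ to the ball of radius $\Lambda$. In each unit cube, Carathéodory's theorem replaces its law by $O(\log^md)$ atoms with the same moments up to order $C\log d$. By Taylor expansion of the Gaussian kernel, this changes $A$ negligibly in total variation. Rounding the atoms and weights gives a $d^{-K}$-net of $\mathcal A_m(B)$ of size
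$$\exp\big(B^m(\log d)^C\big)=e^{o(d)}.$$

Run the known-density procedure for every law in the net, on the same data, and merge the lists. For $K$ large, the simulations from the nearest law can be coupled with simulations from $A$, so that they agree with probability $1-o(1)$. Step 6 applies to the merged lists. ∎

### B.2 Proof of Theorem 1, part 2

Rotate the coordinates of $Z$ so that $T=T_*$ is diagonal. By (4) and (7),
$$r_a\ge\tau/2,\qquad \mathbb Ef_a^2\le dr_a/N. \tag{16}$$
Use the prior $v_a=\sqrt{r_a}\,e_a+\sqrt{1-r_a}\,w_a$, with $W$ as in Lemma 2 placed in the last $d-m$ coordinates. Let $n\le Nd^{-\varepsilon}$ be the sample size.

The first $m$ coordinates $Y_i$ of the observations are independent of $W$. Conditionally on them, the other coordinates follow the model of Lemma 2 with independent rows, and the estimator is an ordinary polynomial.

Let $q_R(y)=\mathbb Eq(R^{1/2}y+(I-R)^{1/2}G)$. A Gaussian shift gives
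$$\mathcal K_y(\lambda):=\log\mathbb E[e^{\lambda^\top\zeta}\mid Y=y]-\tfrac12|\lambda|^2=\log q_R(y+T^{-1/2}\lambda)-\log q_R(y).$$
Thus $\partial_a\mathcal K_y(\lambda)=f_a(y+T^{-1/2}\lambda)$, and
$$\mu(a_1,\dots,a_k)=\prod_{j=2}^kt_{a_j}^{-1}\sum_{i\le n}\big(\partial_{a_2}\cdots\partial_{a_k}f_{a_1}(Y_i)\big)^2 .$$
With probability $1-o(1)$, all $Y_i$ lie in $\mathcal G$. Apply Lemma 1, (16) and Markov's inequality, allowing a factor $(\log d)^k$ for each sequence of colors. With probability $1-o(1)$, simultaneously for all $k\le D$,
$$\mu(a_1,\dots,a_k)\le(D\log d)^{Ck}\,d^{1-\varepsilon}r_{a_1}\prod_{j=2}^kr_{a_j}^{-1}. \tag{17}$$

Set
$$k_1=\lceil\kappa/c_0\rceil+2,\qquad L=d^{\min\{c_0/2,\ \varepsilon/(k_1+2)\}},\qquad \delta=L^{-2},\qquad \varrho_a=\max(r_a,L\tau).$$
Call a position *weak* if its color has $r_a<L\tau$, and let $j$ be the number of weak positions. We verify (8) with $\ell=(D\log d)^C$.

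If $j\le k_1$, replacing the $r_a$ by the $\varrho_a$ in (17) costs at most $(2L)^{k_1}$. Since $L^{k_1}d^{-\varepsilon}\le\delta$, (8) follows.

If $j>k_1$, then $k\ge3$. The derivatives of $\mathcal K_y$ are then ordinary cumulants of $\zeta$ given $Y=y$, and are unaffected by shifts. A cumulant of order $k$ is at most $k^{Ck}$ times the product of the sub-Gaussian norms of its arguments.

Apply Markov's inequality to the conditional exponential moments. Outside a negligible set of $y$, the conditional sub-Gaussian norm of $\zeta_a$ is at most $\Lambda$, and that of $G_a$ is at most $C\sqrt{\log d}$. Use the first bound at weak positions. At the other positions use the second, together with $\zeta_a=t_a^{-1/2}Y_a-r_a^{-1/2}G_a$. This gives
$$\mu(a_1,\dots,a_k)\le\ell^k\,n(\Lambda^2L\tau)^j\prod_{l\le k}\varrho_{a_l}^{-1}.$$
Here $\Lambda^2L\tau\le d^{-c_0}$, so $n(\Lambda^2L\tau)^j\le1\le\delta d\varrho_{a_1}^2$. Again (8) holds.

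Lemma 2 now applies with $D=d^c$, for $c$ small. The projector $\Pi^*$ contains, in disjoint blocks, two copies of $\sqrt{r_a(1-r_a)}\,w_a$ and one copy of $(1-r_a)w_aw_a^\top$. The Bayes risk is therefore at least
$$(1-o(1))\sum_a\big[2r_a(1-r_a)+(1-r_a)^2\big]\ge(1-o(1))\sum_a(1-r_a).$$
The last sum equals $\mathcal R_A(N)$. ∎

### B.3 Proof of Theorem 3

We use the family of Section 4.2. It lies in $\mathcal A_m(B)$ for large $d$. Put $b=1-\sigma^2$.

*Part 1.* Since $\mathcal R_A\le m$, we may assume that $N/d$ exceeds a large constant. Let $E=\operatorname{diag}(1,\dots,1,0)$. Let $t>0$ be the largest number with $T_*\succeq tE$, and put $r=t/(1+t)$.

The covariance of $Z$ is diagonal, and its first $m-1$ entries equal some $v\ge2$. For $T=tE$ and $a<m$, apply (3) with $\psi=Y_a$. Then $\beta=\sqrt r(v-1)e_a$ and $\mathbb E\psi^2\le v$. Averaging over $a$ gives $\mathcal F(tE)\succeq rE/(2m)$. By (4) and the maximality of $t$,
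$$1+t\ge N/(2md).$$
In particular $t\ge2$.

Let $t'>0$ be the largest number with $T_*\succeq2t'e_me_m^\top$, and put $r'=t'/(1+t')$. Then $T_*\succeq E+t'e_me_m^\top$. For the latter matrix, the grid point $\hat\xi$ nearest to $\sqrt2(Y_1,\dots,Y_{m-1})$ is the true cluster center with probability $1-o(1)$.

Take $\psi=s_{\hat\xi}Y_m$ in (3). The first $m-1$ coordinates of $\beta$ vanish by symmetry, and the last is $\sqrt{r'}(b-o(1))$. Also $\mathbb E\psi^2\le2$. As before, $1+t'\ge cN/d$. Thus $T_*\succeq c(N/d)I$, which proves part 1.

*Part 2.* It suffices to take $n=\lfloor d^{1-\varepsilon}B^{(m-1)/2}\rfloor$. Choose the signs independently and uniformly. Let $v_a=e_a$ for $a<m$, and let $v_m=w$ be one column as in Lemma 2. Condition on the first $m$ coordinates and on the cluster of every observation. These are independent of $w$ and of the signs.

Put $\delta=d^{-\varepsilon/2}$. With probability $1-o(1)$, every cluster size satisfies $n_\xi\le2n/M\le\delta d/\sqrt M$. The remaining data follow the model of Lemma 2 with
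$$\mathcal K(\lambda)=\sum_\xi\log\cosh\Big(\frac b2\sum_{i\text{ in cluster }\xi}\lambda_i^2\Big).$$
Only derivatives of order $k=2j$ with $j\ge2$ can be nonzero. The derivative tensor of order $2j$ of $|\lambda|^{2j}$ on $\mathbb R^{n_\xi}$ has norm at most $(2j)!\,n_\xi^{j/2}$. Hence, for $k\le D$,
$$\mu\le D^{Ck}\sum_\xi n_\xi^j\le D^{Ck}M^{1-j/2}(\delta d)^j\le D^{Ck}(\delta d)^{k/2}.$$
This is (8) with $\varrho=(\delta d)^{-1/2}$ and $\ell=D^C$. For $D=d^c$ with $c$ small, Lemma 2 shows that the block $ww^\top$ of $\Pi^*$ contributes $1-o(1)$ to the Bayes risk. ∎
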